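\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\taumax}{\tau_{\rm max}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\title{A direct proof of the interpolation bound\\
on the maximum delay margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ringh, Karlsson and Lindquist bound the maximum delay margin from below by testing a Pick matrix that depends on a shift with real part less than $1/2$. The test applies to scalar rational plants whose right half plane poles and zeros are simple and off the imaginary axis, with controllers in the quotient field of $\Hinf$. We give a short proof of their result that uses neither the Nevanlinna--Pick theorem nor a regularization of the weight. The controller is obtained by solving one linear system and is verified by one quadratic identity. For plants with one real unstable pole and one real nonminimum phase zero, we also find the limit of the bound as a real shift tends to $-\infty$.
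\end{abstract}

\section{Introduction}

A feedback loop around an unstable plant tolerates only a limited amount of delay. The maximum delay margin $\taumax$ measures the longest range of delays, starting at zero, that a single linear time invariant (LTI) controller can handle. Its value is known in special cases. In general one works with upper bounds \cite{MM,JZ} and lower bounds \cite{QZC,RKL,RKL2}.

This paper concerns the lower bound of Ringh, Karlsson and Lindquist \cite{RKL}, which refines that of Qi, Zhu and Chen \cite{QZC}. The derivation in \cite{RKL} absorbs a frequency weight into an outer function $W$, as in \cite{ZF,Kimura}, obtains an interpolant from the Nevanlinna--Pick theorem, and divides it by $W$. Since $W$ vanishes at the origin, the quotient is in general unbounded. The weight is therefore raised to a level $\varepsilon>0$, the interpolation problem is solved with the perturbed data, and continuity is invoked as $\varepsilon\to0$. The later treatments \cite[Sec.~V-A]{RKL2} and \cite[Sec.~IV]{RKL3} use the same regularization.

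Our observation is that the existence theorem and the regularization can be dropped together. There is an explicit interpolant that vanishes at the origin, and it can be divided by $W$ as it stands. Moreover, the triangle inequality takes the place of the lemma in \cite{RKL}, and the closed form of the weight is not needed. Apart from the basic properties of $W$, which appears in the statement, the function theory consists of Jensen's inequality and, for the converse, Cauchy's formula.

The interpolant is the classical central solution, and the identity used to verify it is a scalar case of the $J$-inner identity of interpolation theory; see, e.g., \cite{BGR,Dym}. What we add is its normalization at the zero of the delay weight, and the resulting proof. The shift and the small gain step come from \cite{RKL}, and the converse is the standard kernel argument (cf.\ \cite{Sarason}). All these steps are written out.

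Section~\ref{sec:problem} sets up the problem and states the result of \cite{RKL}, and Section~\ref{sec:proof} contains the proof. Section~\ref{sec:ext} extends it to the shifts of \cite{RKL2}, and Section~\ref{sec:example} treats an example. Sections~\ref{sec:impl} and~\ref{sec:concl} contain comments on the controller and concluding remarks.

\section{The delay margin problem}\label{sec:problem}

Let $\mC_+$ be the open right half plane, $\Hinf$ the algebra of bounded analytic functions on $\mC_+$, and $\mathcal{F}(\Hinf)$ its quotient field. Let $P$ be an unstable scalar rational plant, and list its poles and zeros in the closed right half plane as $v_1,\dots,v_N$. We assume that they are simple and lie in $\mC_+$, as the Pick matrix of \cite{RKL} requires. Put $t_j=1$ if $v_j$ is a pole and $t_j=0$ if it is a zero.

We use the notion of stability in \cite{RKL}. A controller $K\in\mathcal{F}(\Hinf)$ \emph{stabilizes} $Pe^{-\tau s}$ if the complementary sensitivity function
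\[
T_\tau:=\frac{PKe^{-\tau s}}{1+PKe^{-\tau s}}
\]
belongs to $\Hinf$ and $T_\tau(v_j)=t_j$ for all $j$. The \emph{maximum delay margin} $\taumax$ is the supremum of those $\bar\tau$ for which one such $K$ stabilizes $Pe^{-\tau s}$ for every $\tau\in[0,\bar\tau]$.

\subsection{Upper bounds}

Middleton and Miller \cite{MM} gave explicit upper bounds for real plants in terms of their poles and zeros; see also \cite{JZ}. For one real unstable pole $p$ and one real zero $z>p$ their bound is $2/p-2/z$. We use it only for comparison in Section~\ref{sec:example}.

\subsection{The lower bound}

Fix $\bar\tau>0$ and a shift $w_0\in\mC$ with $\Re w_0<1/2$. Define
\begin{gather*}
h_\tau(s):=1-w_0+w_0e^{-\tau s},\qquad
\Delta_\tau(s):=\frac{e^{-\tau s}-1}{h_\tau(s)},\\
\phi(\omega):=\sup_{0\le\tau\le\bar\tau}|\Delta_\tau(i\omega)|.
\end{gather*}
By the triangle inequality,
\begin{equation}\label{eq:h}
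0<\delta\le|h_\tau(s)|\le\kappa\qquad(\Re s\ge0),
\end{equation}
where $\delta:=|1-w_0|-|w_0|$ and $\kappa:=1+2|w_0|$. Hence $\Delta_\tau\in\Hinf$ and
\begin{equation}\label{eq:phi}
\frac{2}{\kappa}\min\Big\{\frac{\bar\tau|\omega|}{\pi},1\Big\}
\le\phi(\omega)\le\frac2\delta .
\end{equation}
For the left inequality take $\tau=\min\{\bar\tau,\pi/|\omega|\}$, so that $|e^{-i\omega\tau}-1|=2\sin(|\omega|\tau/2)\ge2|\omega|\tau/\pi$. In view of \eqref{eq:phi}, the outer function
\[
W(s):=\exp\left[\frac1\pi\int_{-\infty}^{\infty}
\frac{\omega s+i}{\omega+is}\,\frac{\log\phi(\omega)}{1+\omega^2}\,d\omega\right]
\]
is well defined. It has no zeros in $\mC_+$, and $|W(i\omega)|=\phi(\omega)$ almost everywhere \cite[Ch.~II, \S4]{Garnett}. Finally, set
\[
y_j:=(t_j-w_0)W(v_j),\qquad
\Lambda:=\left[\frac{1-y_j\bar y_k}{v_j+\bar v_k}\right]_{j,k=1}^N .
\]
The following statement collects the conclusions of \cite[Secs.~III, IV and VI]{RKL}. The unshifted bound is the case $w_0=0$.

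\begin{thm}\label{thm:main}
Under the assumptions above, the following are equivalent.
\begin{enumerate}
\item[(a)] The Pick matrix $\Lambda$ is positive definite.
\item[(b)] There is a $T\in\Hinf$ with $T(v_j)=t_j$ for all $j$ and
\[
\gamma:=\|(T(i\omega)-w_0)\phi(\omega)\|_{L_\infty}<1 .
\]
\end{enumerate}
For any $T$ as in (b), the controller $K=T/(P(1-T))$ stabilizes $Pe^{-\tau s}$ for all $\tau\in[0,\bar\tau]$. In particular, (a) implies $\taumax\ge\bar\tau$.
\end{thm}

The closed form of $\phi$ from \cite{RKL}, which is useful for evaluating $\Lambda$, is recovered in the appendix.

\section{Proving the bound\\ by solving a linear system}\label{sec:proof}

Jensen's inequality \cite[Ch.~II, \S4]{Garnett} states that, for $f\in\Hinf$ and $s\in\mC_+$,
\[
\log|f(s)|\le\frac1\pi\int_{-\infty}^\infty
\frac{\Re s}{|s-i\omega|^2}\log|f(i\omega)|\,d\omega .
\]
The kernel has total mass one, and by definition $\log|W(s)|$ is the same average of $\log\phi$. Adding or subtracting gives
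\begin{equation}\label{eq:jensen}
|f(s)|\,|W(s)|^{\pm1}\le\|f\phi^{\pm1}\|_{L_\infty},\qquad s\in\mC_+ .
\end{equation}

\subsection{From the Pick matrix to $T$}

Assume (a) and put $u_j:=1/v_j$. The matrix
\[
Q:=\left[\frac{1-y_j\bar y_k}{u_j+\bar u_k}\right]
=\big[v_j\Lambda_{jk}\bar v_k\big]
\]
is positive definite. Solve $Qc=y$ and define
\begin{equation}\label{eq:ab}
x_k(s):=\frac{c_ks}{1+\bar u_ks},\quad
a:=1+\sum_k\bar y_kx_k,\quad b:=\sum_kx_k .
\end{equation}
These are rational functions in $\Hinf$. We claim that (b) holds with
\begin{equation}\label{eq:T}
T:=w_0+\frac{b}{aW}.
\end{equation}

Let $\Re s\ge0$, $s\ne0$. Since $\bar u_kx_k=c_k-x_k/s$ and $x^*Qc=x^*y=\overline{a-1}$, we have
\begin{align*}
|b|^2-|a-1|^2&=\sum_{j,k}\bar x_j(u_j+\bar u_k)Q_{jk}x_k\\
&=2\Re\big[x^*Q(c-x/s)\big]\\
&=2\Re(a-1)-2\Re(1/s)\,x^*Qx ,
\end{align*}
that is,
\begin{equation}\label{eq:identity}
|a|^2-|b|^2=1+2\Re(1/s)\,x^*Qx\ \ge\ 1 .
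\end{equation}
The three requirements in (b) now follow.

\emph{Boundedness.} The rational function $b$ is bounded and $b(0)=0$, so $b/\phi$ is bounded on the imaginary axis by \eqref{eq:phi}. Hence $b/W\in\Hinf$ by \eqref{eq:jensen}. As $|a|\ge1$, we get $T\in\Hinf$.

\emph{Interpolation.} Since $x_k(v_j)=c_k/(u_j+\bar u_k)$,
\[
b(v_j)-y_ja(v_j)=(Qc)_j-y_j=0 .
\]
Thus $T(v_j)=w_0+y_j/W(v_j)=t_j$.

\emph{Norm.} Almost everywhere on the imaginary axis, $|T-w_0|\phi=|b/a|$. So \eqref{eq:identity} gives $\gamma^2\le1-\|a\|_{\Hinf}^{-2}<1$.

\subsection{From $T$ to the controller}

Let $T$ be as in (b) and let $0\le\tau\le\bar\tau$. By \eqref{eq:jensen}, $|(T-w_0)W|\le\gamma$ and $|\Delta_\tau|\le|W|$ in $\mC_+$. Therefore
\begin{equation}\label{eq:margin}
\begin{split}
|1+T(e^{-\tau s}-1)|&=|h_\tau|\,|1+(T-w_0)\Delta_\tau|\\
&\ge\delta(1-\gamma)>0
\end{split}
\end{equation}
throughout $\mC_+$. This excludes $T\equiv1$, because $e^{-\bar\tau s}\to0$ as $s\to+\infty$. Hence $K=T/(P(1-T))$ belongs to $\mathcal{F}(\Hinf)$, and
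\[
T_\tau=\frac{Te^{-\tau s}}{1+T(e^{-\tau s}-1)} .
\]
This function is in $\Hinf$ by \eqref{eq:margin}. It equals $1$ where $T=1$ and $0$ where $T=0$, so $K$ stabilizes $Pe^{-\tau s}$. The lower bound is proved.

\subsection{From $T$ to the Pick matrix}

Assume (b). Then $F:=(T-w_0)W$ satisfies $|F|\le\gamma$ and $F(v_j)=y_j$. In the Hardy space $\mathcal{H}_2$, with measure $d\omega/2\pi$, Cauchy's formula says that the inner product with $1/(s+\bar v_j)$ is evaluation at $v_j$. Given $0\ne\xi\in\mC^N$, put
\[
f:=\sum_j\frac{\xi_j}{s+\bar v_j}\ne0,\qquad
g:=\sum_j\frac{\xi_j\bar y_j}{s+\bar v_j}.
\]
Then $\|g\|^2=\sum_j\bar\xi_jy_jg(v_j)=\langle Fg,f\rangle\le\gamma\|g\|\,\|f\|$, and so
\[
\xi^*\Lambda\xi=\|f\|^2-\|g\|^2\ge(1-\gamma^2)\|f\|^2>0 .
\]
This gives (a) and completes the proof of Theorem~\ref{thm:main}.\hfill$\blacksquare$

\section{Extending the proof\\ to other shifts and weights}\label{sec:ext}

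In \cite{RKL2} the constant $w_0$ is replaced by a function $T_0\in\Hinf$. Suppose that $h_\tau:=1-T_0+T_0e^{-\tau s}$ is bounded away from zero, uniformly for $s\in\mC_+$ and $\tau\in[0,\bar\tau]$. Then \eqref{eq:h} holds in $\mC_+$ and almost everywhere on its boundary, with some $\delta>0$ and $\kappa=1+2\|T_0\|_{\Hinf}$. The weight $\phi$ is measurable, since the supremum may be taken over rational $\tau$, and it satisfies \eqref{eq:phi} almost everywhere. Section~\ref{sec:proof} never uses that the shift is constant. Theorem~\ref{thm:main} therefore holds for such $T_0$, with $y_j=(t_j-T_0(v_j))W(v_j)$.

Similarly, the only properties of the weight that were used are boundedness, the lower bound in \eqref{eq:phi}, and $|\Delta_\tau(i\omega)|\le\phi(\omega)$. Thus $\phi$ may be replaced throughout by any bounded measurable majorant.

\section{Example}\label{sec:example}

Let $P$ have exactly one pole $p$ and one zero $z\ne p$ in the closed right half plane, both real, positive and simple. Let $\tau^*(w_0)$ be the supremum of those $\bar\tau$ for which $\Lambda$ is positive definite, with $\sup\emptyset=0$. Computations in \cite[Sec.~V-A]{RKL} suggest that, for $p<z$, this number approaches the upper bound $2/p-2/z$ as $w_0\to-\infty$. We confirm this.

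\begin{prop}
For such a plant, $\tau^*(w_0)\to\max\{2/p-2/z,\,0\}$ as $w_0\to-\infty$ along the real axis.
\end{prop}

\begin{IEEEproof}
Fix $\bar\tau>0$. Put $M:=1/2-w_0$ and $R(s):=M+1/(\bar\tau s)$, and assume $M\geq 1$. By \eqref{eq:closed} in the appendix, $\phi^{-2}=M^2+\frac14\cot^2\vartheta$, where $|\vartheta|=\min\{r,\pi/2\}$ and $r:=|\omega|\bar\tau/2$. The inequalities $\sin t\le t\le\tan t$ on $[0,\pi/2)$ give $r^{-2}-1\le\cot^2\vartheta\le r^{-2}$. Since $|R(i\omega)|^2=M^2+\frac14r^{-2}$, it follows that
\[
1-\frac1{4M^2}\le\big(\phi(\omega)|R(i\omega)|\big)^{-2}\le1 .
\]
The rational function $1/R\in\Hinf$ has no zeros in $\mC_+$ and is thus outer. Hence the same bounds hold for $|WR|^{-2}$ in $\mC_+$. Also, $W$ is positive on the positive real axis, because $\phi$ is even. Consequently $W(v_j)=(1+O(M^{-2}))/R(v_j)$, and
\[
y_j=1-\frac1M\Big(\frac1{\bar\tau v_j}+\frac12-t_j\Big)+O(M^{-2}).
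\]
With $(v_1,v_2)=(p,z)$ we obtain, as $M\to\infty$,
\[
M\Lambda\to L:=
\begin{bmatrix}
\frac1{\bar\tau p^2}-\frac1{2p}&\frac1{\bar\tau pz}\\[3pt]
\frac1{\bar\tau pz}&\frac1{\bar\tau z^2}+\frac1{2z}
\end{bmatrix}.
\]
Here $L_{22}>0$ and $\det L=(2/p-2/z-\bar\tau)/(4\bar\tau pz)$. So, for all large $M$, the matrix $\Lambda$ is positive definite if $\bar\tau<2/p-2/z$ and indefinite if $\bar\tau>2/p-2/z$. Finally, $\phi$ is nondecreasing in $\bar\tau$, so by Theorem~\ref{thm:main} positive definiteness persists when $\bar\tau$ is decreased. The claim follows.
\end{IEEEproof}

\section{On the controller}\label{sec:impl}

Whenever $\Lambda$ is positive definite, \eqref{eq:ab} and \eqref{eq:T} give the controller
\[
K=\frac1P\cdot\frac{w_0aW+b}{(1-w_0)aW-b},
\]
with no regularization parameter to choose. As in \cite{RKL}, it is an element of $\mathcal{F}(\Hinf)$ and need not be rational or proper. Suppose instead that $W$ is replaced by a rational outer function in $\Hinf$ whose modulus majorizes $\phi$, in the spirit of \cite{QZC}, and that the corresponding Pick matrix is positive definite. By Section~\ref{sec:ext}, the same formula then gives a rational controller that stabilizes $Pe^{-\tau s}$ for all $\tau\in[0,\bar\tau]$. For the design of proper controllers we refer to \cite{RKL2,RKL3}.

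\section{Conclusions and future directions}\label{sec:concl}

The lower bound of \cite{RKL} follows from the identity \eqref{eq:identity} and the estimate \eqref{eq:margin}, once the interpolant is chosen to vanish where the weight does. The bound itself is unchanged. It would be interesting to know for which plants, beyond the case $p<z$ in Section~\ref{sec:example}, constant shifts bring it arbitrarily close to $\taumax$.

\appendix[The weight in closed form]

This is a condensed version of the computation in \cite{RKL}. It is not used in the proof of Theorem~\ref{thm:main}. Choose $\theta\in(0,\pi)$ with $\cot\theta=-2\Im w_0$. From $(1-e^{-2it})^{-1}=\frac12-\frac i2\cot t$ we get, with $t=\omega\tau/2$,
\[
|\Delta_\tau(i\omega)|^{-2}
=\big(\tfrac12-\Re w_0\big)^2+\tfrac14(\cot t-\cot\theta)^2 .
\]
The last term decreases from $\infty$ to $0$ as $t$ moves from $0$ to either endpoint of $[\theta-\pi,\theta]$. Hence, for $\omega\ne0$,
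\begin{equation}\label{eq:closed}
\phi(\omega)^{-1}=\big|\tfrac12-\tfrac i2\cot\vartheta-w_0\big| ,
\end{equation}
where $\vartheta$ is the point of $[\theta-\pi,\theta]$ nearest to $\omega\bar\tau/2$. This is \cite[Eq.~(16)]{RKL}, whose break frequencies are $2(\theta-\pi)/\bar\tau$ and $2\theta/\bar\tau$.

\begin{thebibliography}{12}

\bibitem{BGR}
J.~A. Ball, I.~Gohberg, and L.~Rodman.
\emph{Interpolation of Rational Matrix Functions}.
Birkh\"auser, 1990.

\bibitem{Dym}
H.~Dym. A basic interpolation problem.
In \emph{Holomorphic Spaces}, MSRI Publications 33.
Cambridge University Press, 1998.

\bibitem{Garnett}
J.~B. Garnett. \emph{Bounded Analytic Functions}.
Springer, revised first edition, 2007.

\bibitem{JZ}
P.~Ju and H.~Zhang.
Further results on the achievable delay margin using LTI control.
\emph{IEEE Trans. Automat. Control}, 61(10):3134--3139, 2016.

\bibitem{Kimura}
H.~Kimura. Robust stabilizability for a class of transfer functions.
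\emph{IEEE Trans. Automat. Control}, 29(9):788--793, 1984.

\bibitem{MM}
R.~H. Middleton and D.~E. Miller.
On the achievable delay margin using LTI control for unstable plants.
\emph{IEEE Trans. Automat. Control}, 52(7):1194--1207, 2007.

\bibitem{QZC}
T.~Qi, J.~Zhu, and J.~Chen.
Fundamental limits on uncertain delays: When is a delay system stabilizable by LTI controllers?
\emph{IEEE Trans. Automat. Control}, 62(3):1314--1328, 2017.

\bibitem{RKL}
A.~Ringh, J.~Karlsson, and A.~Lindquist.
Lower bounds on the maximum delay margin by analytic interpolation.
In \emph{IEEE Conference on Decision and Control}, 2018. arXiv:1803.09487.

\bibitem{RKL3}
A.~Ringh, J.~Karlsson, and A.~Lindquist.
On analytic interpolation with non-classical constraints for solving problems in robust control.
arXiv:2010.14018, 2020.

\bibitem{RKL2}
A.~Ringh, J.~Karlsson, and A.~Lindquist.
An analytic interpolation approach to stability margins with emphasis on time delay.
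\emph{IEEE Trans. Automat. Control}, 67(1):105--120, 2022. arXiv:1912.08734.

\bibitem{Sarason}
D.~Sarason. Generalized interpolation in $H^\infty$.
\emph{Trans. Amer. Math. Soc.}, 127:179--203, 1967.

\bibitem{ZF}
G.~Zames and B.~A. Francis.
Feedback, minimax sensitivity, and optimal robustness.
\emph{IEEE Trans. Automat. Control}, 28(5):585--601, 1983.

\end{thebibliography}

\end{document}
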